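# Existence of Efficient and Fault Immune Day-Ahead Markets with Private Load Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Yi, Chen, Wu and Xu showed that, under symmetry assumptions on prices and forecast errors, the two-settlement electricity market has an efficient and fault immune equilibrium: a utility that keeps to it cannot be harmed by the bids of the others. We ask when *any* budget balanced market can offer this if each risk-neutral utility privately knows the distribution of its own load. Let loads be metered on a finite grid, have arbitrary full-support distributions, and be independent given an observed weather state. Let at least two utilities have uncertain load at each location. We prove that such a market exists for every finite weather model if and only if the optimal expected system cost has a locally Lipschitz gradient in the distribution of total load. For one location with a convex balancing cost, the condition is necessary and sufficient already for independent loads. Strongly convex dispatch with Lipschitz costs satisfies it. Linear programming dispatch violates it unless the day-ahead decision can ignore all forecasts. If the optimal cost has a kink and a budget surplus is allowed, the least loss with expected charges bounded by $M$ is of order $1/M$ in the worst weather model. Finally, suppose that forecasts at one location range over all finitely supported distributions. Among convex balancing costs of subexponential growth, only the quadratic one then admits such a market without paying a rent to perfectly predictable participants.

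## I. Introduction

Wholesale electricity is procured in two steps.

- *Day-ahead market.* Utilities bid on the basis of load forecasts, and the operator commits generation.
- *Real-time market.* Loads are metered, the operator covers the mismatch, and the utilities are billed.

All utilities draw on the same balancing resources, so one poor bid changes everyone's bill. Zhao et al. [1] found a setting in which this externality is harmless. With a symmetric piece-wise linear spot price and independent symmetric unimodal errors, bidding one's own prediction is the unique pure Nash equilibrium. It minimizes total cost. It is also $(0,N-1)$ fault immune in the sense of [2]: no behavior of the other $N-1$ utilities raises the expected cost of a utility that keeps to it.

These conclusions depend on symmetry. In the simulations of [1], bidding the prediction is not an equilibrium under the empirically fitted asymmetric price, and exact fault immunity fails under skewed multi-peak errors. Such errors, networks and storage are left open there. We study the design problem behind these questions, with the bid format and the settlement rule both free.

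### A. Related Work

The first relevant line of work keeps quantity bids. Besides [1], Khazaei and Zhao [3] give an allocation rule for two-level imbalance prices whose pure equilibrium, when it exists, is efficient and in the core. Computing that equilibrium requires the joint law of one's own output and the total.

The second line elicits distributions, which stochastic market clearing [4] needs as input. Tang and Jain [5] and Singhal, Mitridati and Romao [6] use Vickrey–Clarke–Groves payments, and [6] names vulnerability to collusion as an open limitation. Koumpis et al. [7] obtain approximate truthfulness from a scoring-rule penalty. These mechanisms are not designed to protect a truthful participant against the reports of the others.

The third line concerns individual guarantees. The Guaranteed Utility Mechanism of Csóka, Liu, Rodivilov and Teytelboym [8] is efficient, budget balanced and fault immune, but the agents' distributions are built into it. Csóka [9] removes that requirement at the price of lower guarantees, which need not add up to the optimum. The models of [6], [8], [9] allow unverifiable outcomes and are broader than ours in that respect. We use the fact that loads are metered, and we determine when private distributions cost nothing in guarantees.

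Our payments are built from proper scoring rules [10]. Self-financed wagers on such scores are due to Kilgour and Gerchak [11] and Lambert et al. [12].

### B. Contributions

Call a market *robust* if it is efficient, budget balanced and fault immune for all forecasts in a given class. We address three questions.

- For which power systems does a robust market exist?
- Can it avoid paying participants that face no uncertainty, as the market of [1] does?
- When no robust market exists, how close can one come?

We begin with one location, independent loads and a convex balancing cost.

- For full-support forecasts on a finite grid, a robust market exists exactly when the optimal expected cost has a locally Lipschitz gradient (Theorem 1). For the possibly asymmetric prices of [1], this means that at least one price slope is positive (Corollary 1).
- For all finitely supported forecasts and costs of subexponential growth, a rent-free robust market exists only for the quadratic cost. The growth condition cannot be dropped (Theorem 2).

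We then allow weather-driven correlation and general two-stage dispatch, with at least two uncertain utilities per location.

- The same gradient condition characterizes existence for every weather model (Theorem 3). This is our main result.
- Under strong convexity, simple wagers suffice. They also cover continuous skewed errors under the prices of [1] with two positive slopes (Theorem 4).
- At a kink, the optimal trade-off between the loss and the size $M$ of charges is of order $1/M$ in the worst weather model (Theorem 5).

Sec. II sets up the model, Secs. III and IV state the results, and Sec. V concludes. The proofs are in the appendix.

## II. Problem Formulation

### A. Load and Forecast Modeling

There are $N\ge2$ risk-neutral utilities and $d$ locations, where a location is a bus in a given hour. After a choice of origin and metering unit, the net load $D_i$ of utility $i$ lies in
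$$X_i=\prod_{k=1}^d\{0,1,\dots,n_{ik}\}.$$
The total load $D=\sum_iD_i$ lies in $X=\sum_iX_i$. Loads are inelastic. We assume that **every location is shared**: for each $k$, at least two utilities have $n_{ik}\ge1$.

A *weather model* is a finite set of states $w$ with public probabilities $\pi_w>0$. The state $W$ is observed at settlement. Given $W=w$, the loads are independent, and $D_i$ has a strictly positive distribution $f_i^w$ on $X_i$. The *forecast* $f_i=(f_i^w)_w$ is otherwise arbitrary and is known only to utility $i$. The total load has distribution
$$G_f=\sum_w\pi_w\,f_1^w*\cdots*f_N^w .$$
A single weather state gives independent loads.

We write $\mathcal P$ for the set of strictly positive distributions on $X$, $\delta_x$ for a point mass, and $\|\cdot\|$ for the Euclidean norm.

### B. Dispatch and System Cost Model

The operator takes a day-ahead decision $q$ in a compact set $Q$. The system cost $c(q,x)$ at total load $x$ includes real-time balancing and is continuous in $q$. No convexity is assumed, so line limits, storage and unit commitment are allowed. Put
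$$c(q,G)=\sum_xG(x)c(q,x),\qquad H(G)=\min_{q\in Q}c(q,G).$$
The function $H$ is concave. The *regret* from planning for $G'$ when the truth is $G$ is
$$R(G,G')=\max\{c(q',G)-H(G):\ q'\text{ optimal for }G'\}.$$

The *baseline model* has $d=1$, independent loads, $X=\{0,\dots,n\}$, $Q=[0,n]$ and
$$c(q,x)=p_dx+C(x-q).\tag{1}$$
Here $p_d>0$ is the day-ahead price. The *balancing cost* $C:\mathbb R\to\mathbb R$ is convex, with $C(0)=0$ and $C(\Delta)>0$ for $\Delta\ne0$. Under the spot price of [1], the total payment of the utilities is (1) with
$$C(\Delta)=\begin{cases}p_d\left(a_1\Delta^2+(b_1-1)\Delta\right),&\Delta\ge0,\\ p_d\left(a_2\Delta^2+(b_2-1)\Delta\right),&\Delta<0,\end{cases}\tag{2}$$
where $a_1,a_2\ge0$ and $b_1>1>b_2$.

### C. Markets and the Bidding Game

A *market* specifies an arbitrary set of bids $m_i$ for each utility, a decision $q(m)$, real charges $t_i(m,W,D_1,\dots,D_N)$, and recommended bids $\sigma_i(f_i)$. The decision may be a lottery, in which case the charges may depend on the draw and must be integrable. Let $T_i(m;f)$ be the expected charge of utility $i$, and let $g_i(f)=T_i(\sigma(f);f)$.

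**Definition 1.** A market is *robust* if it has the following properties for all forecasts $f$.

1. *Budget balance:* $\sum_it_i=c(q,D)$ for all bids and outcomes.
2. *Efficiency:* the expected system cost at the bids $\sigma(f)$ is $H(G_f)$.
3. *Fault immunity:* for all $i$ and $m_{-i}$,
$$T_i(\sigma_i(f_i),m_{-i};f)\le g_i(f).\tag{3}$$

It is *strictly robust* if (3) is strict whenever $m_{-i}\ne\sigma_{-i}(f_{-i})$. It is *direct* if bids are forecasts and $\sigma_i(f_i)=f_i$.

As in [1], the recommended bid depends only on the utility's own forecast, and all bids are placed before the loads are realized.

## III. Main Results: Market Existence Analysis

### A. Consequences of Fault Immunity

**Lemma 1.** *In a fault immune market, $g_i$ is convex in $f_j$ for each $j\ne i$. In a robust market, the following also hold.*

1. *$g_i$ is concave in $f_i$ and locally bounded in $f$.*
2. *No coalition can lower its total expected charge by deviating from $\sigma(f)$. In particular, $\sigma(f)$ is a Nash equilibrium for every $f$.*
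3. *If the market is strictly robust, $\sigma(f)$ is the only pure Nash equilibrium of the game with costs $T_i(\cdot\,;f)$.*

Parts 2 and 3 use the guaranteed-utility argument of [8], [9]. The convexity statement leads to our impossibility results through the next lemma.

**Lemma 2.** *Let $u,v,h:[-1,1]^2\to[-M,M]$ satisfy $0\le u+v-h\le\varepsilon$. Suppose that $u(p,r)$ is convex in $r$, $v(p,r)$ is convex in $p$, and $h(p,r)$ is concave in $p$. If $1/\eta\ge4$ is an integer, then for some $|p|\le1/2$,*
$$\kappa(p):=2h(p,-p)-h(p+\eta,-p)-h(p-\eta,-p)\le48M\eta^2+3\varepsilon.\tag{4}$$

Thus the optimal cost cannot bend sharply along a line on which two forecasts offset each other. The qualitative fact that saddle functions have no oblique kinks is classical [13, §35]. We need the quantitative form (4).

### B. Existence of a Robust Market

**Definition 2.** The dispatch problem is *smooth* if $H$ has a locally Lipschitz gradient on $\mathcal P$. Equivalently (Appendix B.3), for every compact $\mathcal K\subset\mathcal P$ there is an $L$ with
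$$R(G,G')\le L\|G-G'\|^2\qquad\text{for all }G,G'\in\mathcal K.\tag{5}$$

**Theorem 1.** *In the baseline model, a robust market exists if and only if the dispatch problem is smooth. It can then be chosen direct and strictly robust.*

**Corollary 1.** *In the baseline model with cost (2), a robust market exists if and only if $a_1+a_2>0$.*

*Remarks:* Asymmetric prices, a price jump at zero and skewed errors can all be accommodated. Two-level pricing, where $a_1=a_2=0$, cannot be accommodated by any bid format. Informally, side bets can charge a slightly wrong forecast only a second-order penalty, and this penalty must cover the damage done to the others.

### C. Rents of Predictable Participants

In the market of [1], a utility that knows its load has no imbalance, so it neither pays nor earns anything in real time. We ask whether a robust market can keep this feature.

In this subsection, loads are independent, forecasts range over all finitely supported distributions on $\mathbb R$, and $Q=\mathbb R$. The energy charge $p_dD_i$ is billed separately, so $c(q,x)=C(x-q)$. A market is *rent-free* if $g_i(f)\ge0$ whenever $f_i$ is a point mass.

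**Theorem 2.** *In this setting, suppose that the balancing cost satisfies $C(\Delta)=O(e^{\epsilon|\Delta|})$ for every $\epsilon>0$. Then a rent-free robust market exists if and only if $C(\Delta)=a\Delta^2$ for some $a>0$. The growth condition cannot be dropped, since such a market exists for $C(\Delta)=e^\Delta-1-\Delta$.*

*Remarks:* The theorem rules out every cost (2), including the symmetric ones. Hence no redesign preserves all features of the equilibrium of [1] without some restriction on the forecasts.

## IV. Main Results: Generalization

### A. Beyond Independent Loads at One Location

We return to the general model of Sec. II.

**Theorem 3.** *For every dispatch problem with shared locations, the following are equivalent.*

1. *The dispatch problem is smooth.*
2. *For every weather model there is a robust market.*
3. *For every weather model there is a direct, strictly robust market.*

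**Corollary 2.** *(1) If $Q$ is convex and every $c(\cdot,x)$ is strongly convex and Lipschitz, then a robust market exists for every weather model.*

*(2) Let the dispatch be a two-stage linear program with bounded variables and always feasible recourse, possibly with integer day-ahead variables. Then a robust market exists for every weather model if and only if one day-ahead decision is optimal for all loads.*

*Remarks:* (i) Part (1) covers a positive definite quadratic day-ahead cost followed by any always feasible, bounded linear real-time dispatch, including network and storage constraints. By part (2), making the day-ahead cost linear destroys existence in every nontrivial case. (ii) Shared locations are used only for necessity, and some such assumption is needed. If only one utility has uncertain load, letting it choose $q$ and pay the whole cost is robust.

### B. Beyond Existence: Explicit Settlement Rules

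The construction behind Theorem 3 raises the stakes as forecasts approach the boundary of the simplex. Under strong convexity a fixed stake $\lambda$ is enough. Dispatch optimally for the reported forecasts, give each report a score $S_i$, and add the wager of [11], [12] to an equal cost split:
$$t_i=\frac1N\,c(q,D)-\lambda\Big(S_i-\frac1N\sum_jS_j\Big).\tag{6}$$

**Theorem 4.** *The direct market (6) is strictly robust in each of the following cases.*

1. *$Q$ is convex, every $c(\cdot,x)$ is $\gamma$-strongly convex and $\Lambda$-Lipschitz, $S_i=\log m_i^W(D_i)$, and $\lambda>2\Lambda^2/\gamma$.*
2. *Loads are real, $Q=\mathbb R$, and the cost is (1)–(2) with $a_1,a_2>0$. In each weather state, forecasts are densities (up to null sets) with finite variance and $\int\chi\,(f_i^w)^2<\infty$, where $\chi(x)=(1+|x|)^4$. The score is $S_i=2\chi(D_i)m_i^W(D_i)-\int\chi\,(m_i^W)^2$. The stake is $\lambda>2N\Lambda^2/\gamma$, where $\gamma=2p_d\min(a_1,a_2)$ and $\Lambda=p_d\max(2a_1,2a_2,b_1-b_2)$.*

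*Remarks:* Case 2 includes the asymmetric price and the Gaussian mixture errors simulated in [1]. Zero-sum transfers that do not depend on the bids can be added freely. For example, each utility can be billed $p_dD_i$ for its own energy.

### C. Beyond Smooth Dispatch

We now allow *revenue adequate* markets, meaning $\sum_it_i\ge c(q,D)$. The *loss* of such a market is $\sup_f[\sum_ig_i(f)-H(G_f)]$. It counts both inefficient dispatch and retained surplus.

**Theorem 5.** *Fix a dispatch problem as in Sec. II.*

1. *There is a $K$ such that, for every weather model and every $M\ge K$, some revenue adequate, fault immune direct market has loss at most $K/M$ and all charges in $[-M,M]$. Truthful bidding is a Nash equilibrium of this market, which may randomize the dispatch.*
2. *Suppose that $H$ is not differentiable at some point of $\mathcal P$. Then there are a weather model and a $K'>0$ such that, for $M\ge1$, every revenue adequate, fault immune market with $\sup_{i,f}|g_i(f)|\le M$ has loss at least $K'/M$.*

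## V. Conclusion

In the model of Sec. II, an operator can make the market efficient, self-financing and fault immune for all weather models exactly when forecast errors have a second-order cost. Symmetry is not needed for this. At one location, however, serving all finitely supported forecasts forces a rent to predictable participants for every non-quadratic convex cost of subexponential growth.

Our markets rely on risk neutrality and may involve large side payments. Except in Theorem 2, we impose no participation or rent constraint. We have not characterized existence for unshared locations, or for general dispatch under one fixed weather model. The balancing costs outside the growth condition of Theorem 2 also remain unclassified.

## Appendix A. Summary of Theoretical Results

| Setting | Possibility | Impossibility |
|---|---|---|
| One location, independent loads on a grid | Smooth dispatch (Thm. 1) | All other cases (Thm. 1) |
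| Shared locations, all weather models | Smooth dispatch (Thm. 3) | All other cases (Thm. 3) |
| Rent-free, subexponential convex cost | Quadratic cost (Thm. 2) | All other cases (Thm. 2) |
| Kinked $H$, charges at most $M$, worst weather model | Loss $O(1/M)$ (Thm. 5) | Loss $o(1/M)$ (Thm. 5) |

## Appendix B. Proofs of Theoretical Results

### B.1 Proof of Lemma 1

For fixed bids, $T_i(m;f)$ is affine in each $f_j$. By (3), $g_i(f)=\max_{m_{-i}}T_i(\sigma_i(f_i),m_{-i};f)$, which is therefore convex in $f_j$ for $j\ne i$.

In a robust market, $g_i=H(G_f)-\sum_{j\ne i}g_j$ is concave in $f_i$. So in affine coordinates for the forecasts, $g_i$ is convex or concave in each coordinate. On a closed interval, such a function is bounded by three times its largest absolute value at the endpoints and the midpoint. Applying this one coordinate at a time bounds $g_i$ on every closed coordinate box of forecasts.

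For all bids, $\sum_iT_i(m;f)\ge H(G_f)=\sum_ig_i(f)$. If a coalition deviates, each outsider pays at most $g_i(f)$, which gives part 2. At a Nash equilibrium $m$,
$$T_i(m;f)\le T_i(\sigma_i(f_i),m_{-i};f)\le g_i(f).$$
Summing over $i$ forces equality throughout. Strictness then gives $m_{-i}=\sigma_{-i}(f_{-i})$ for every $i$. ∎

### B.2 Proof of Lemma 2

Put $E(p)=u(p,-p+\eta)-u(p-\eta,-p)$. Then
$$\begin{aligned}E(p)-E(p+\eta)={}&\big[u(p,-p+\eta)+u(p,-p-\eta)-2u(p,-p)\big]\\&+\big[2u(p,-p)-u(p+\eta,-p)-u(p-\eta,-p)\big].\end{aligned}$$
The first bracket is nonnegative. The second is at least $\kappa(p)-2\varepsilon$, because $u-(h-v)\in[0,\varepsilon]$ and $v$ is convex in $p$. Summing over $p=-\frac12,-\frac12+\eta,\dots,\frac12-\eta$ gives
$$\eta^{-1}\big(\min_p\kappa(p)-2\varepsilon\big)\le E(-\tfrac12)-E(\tfrac12).$$

A convex or concave function from $[-1,1]$ to $[-M,M]$ is $8M$-Lipschitz on $[-\frac34,\frac34]$. Apply this to $u$ in $r$ and to $h$ and $v$ in $p$. It gives $|E(\pm\frac12)|\le24M\eta+\varepsilon$, and (4) follows. ∎

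### B.3 Proof of Theorem 1

**The two forms of Definition 2.** If $q'$ is optimal for $G'$, then $c(q',\cdot)$ is an affine majorant of $H$ that touches it at $G'$. A locally Lipschitz gradient therefore gives (5), by Taylor's formula on the convex hull of $\mathcal K$.

Conversely, (5) makes $H$ differentiable, with these majorants as its tangents. Take nearby $G,G'$ at distance $\rho$. Their tangents differ by at most $4L\rho^2$ on the ball of radius $\rho$ around $G$, so the gradients differ by at most $4L\rho$.

**Sufficiency.** We treat every smooth dispatch problem and every weather model.

*Step 1: a global regret bound.* Let $L(\theta)\ge0$ be the least constant such that $R(G,G')\le L(\theta)\|G-G'\|^2$ whenever $\min G\ge1/\theta$ and $G'\in\mathcal P$. It is nondecreasing in $\theta$. It is also finite: if $\min G'\ge1/(2\theta)$ we use (5), and otherwise $\|G-G'\|\ge1/(2\theta)$ while $c$ is bounded.

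Let $\pi_*=\min_w\pi_w$. Choose a convex, increasing, differentiable $\varphi$ with
$$\varphi(t)\ge\varphi_0(t):=\log\big(3L(t^N/\pi_*)+3\big).$$
For instance, take $\varphi(t)=\int_0^{t+1}\int_0^{s+1}\varphi_0(\tau)\,d\tau\,ds$. For a strictly positive distribution $y$ on any $X_k$, define
$$\omega(y)=\sum_x\frac1{y(x)},\qquad U(y)=\varphi(\omega(y))+\|y\|^2,\qquad A(y)=\exp U(y).$$

Fix forecasts $f$ and reports $m$. Put $A_k^w=A(f_k^w)$, $s_j^w=\|f_j^w-m_j^w\|^2$ and $s^w=\sum_js_j^w$. For each $w$ we have $\min G_f\ge\pi_*/\max_k\omega(f_k^w)^N$, and hence
$$L(1/\min G_f)\le\tfrac13\sum_kA_k^w-1.$$
Convolution with a distribution does not increase the Euclidean norm. Replacing one factor at a time therefore gives
$$\|G_f-G_m\|^2\le N\sum_w\pi_ws^w.\tag{7}$$
Combining the last two bounds,
$$\frac1NR(G_f,G_m)\le\sum_w\pi_w\Big(\frac13\sum_kA_k^w-1\Big)s^w.\tag{8}$$

*Step 2: two scores.* For a report $z$ and an outcome $x$, let
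$$\alpha(z,x)=A(z)\big[1+\nabla U(z)\cdot(\delta_x-z)\big],\qquad\beta(z,x)=2-\|z-\delta_x\|^2\in[0,2].$$
Let $x$ have distribution $y$, and put $s=\|y-z\|^2\le2$. Then
$$\mathbb E\beta=1+\|y\|^2-s,\qquad\mathbb E\alpha\le A(y)(1-s/3),\tag{9}$$
with $\mathbb E\alpha=A(y)$ if $z=y$. For the inequality, convexity of $\varphi\circ\omega$ gives
$$\mathbb E\alpha\le\exp\big(U(z)+\nabla U(z)\cdot(y-z)\big)\le A(y)e^{-s},$$
and $e^{-s}\le1-s/3$ on $[0,2]$.

*Step 3: the market.* The operator picks $q(m)$ optimal for $G_m$. Write $\alpha_k=\alpha(m_k^W,D_k)$ and $\beta_k=\beta(m_k^W,D_k)$. For $i\ne k$, let
$$Y_{ik}=1+(N-1)(2-\beta_i)+\sum_{j\ne i,k}\beta_j\ \ge1 .$$
Utility $i$ pays $\alpha_kY_{ik}$ to utility $k$, and the system cost is split equally:
$$t_i=\frac1Nc(q(m),D)+\sum_{k\ne i}(\alpha_kY_{ik}-\alpha_iY_{ki}).$$
This market is budget balanced and efficient.

Let utility $i$ report truthfully, and condition on $W=w$. Then $\alpha_k$ and $Y_{ik}$ are independent for each pair. By (9), misreports lower $\mathbb EY_{ik}$ by $\sum_{j\ne i,k}s_j^w$. Since $\mathbb EY_{ik}\ge1$, (9) also gives
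$$\mathbb E[\alpha_kY_{ik}]\le A_k^w\,\mathbb EY_{ik}-A_k^ws_k^w/3.$$
So the expected payment from $i$ to $k$ is at least $A_k^ws^w/3$ below its value under truthful reports.

Next, $\sum_{k\ne i}Y_{ki}=(N-1)(2N-1)-\sum_{j\ne i}\beta_j$. Hence the expected receipts of $i$ rise by $A_i^ws^w$.

Average over $w$, and bound the rise in the cost share of $i$ by (8). We obtain
$$T_i(f_i,m_{-i};f)\le g_i(f)-\sum_w\pi_ws^w,$$
so the market is strictly robust.

**Necessity in the baseline model.** Suppose that a robust market exists and that (5) fails on a compact set $\mathcal K$. Take a sequence of pairs $G\ne G'$ in $\mathcal K$, with optimal decisions $q,q'$, such that
$$\frac{c(q',G)-c(q,G)+c(q,G')-c(q',G')}{\|G-G'\|^2}\to\infty.\tag{10}$$
By symmetry we may assume $s=q'-q>0$. We suppress the sequence index. The constants $K_1,K_2,M,\theta$ below do not depend on it.

*Step 1: the cost is nearly linear between $q$ and $q'$.* Let
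$$\psi(x)=\frac{C(x-q)-C(x-q')}{s},\qquad\rho=\langle G'-G,\psi\rangle .$$
The function $\psi$ is nondecreasing and uniformly bounded on $X$, and $\langle G,\psi\rangle\le0\le\langle G',\psi\rangle$. The numerator in (10) is $s\rho$, and $\rho=O(\|G-G'\|)$. Therefore
$$s/\rho\to\infty,\qquad\rho\to0.\tag{11}$$

For $t\in[q,q']$, consider the gap between the convex function $t\mapsto c(t,x)$ and its chord. It is nonnegative, and its $G$-average is at most $c(q',G)-H(G)\le s\rho$. Since $G\in\mathcal K$, the gap is at most $K_1s\rho$ for every $x$.

Define $c(q,F)$ and $H(F)$ for nonnegative measures $F$ by the same formulas as for distributions, and write $|F|$ for total mass. If $\langle F,\psi\rangle=0$, then $c(q,F)=c(q',F)$, so $c(\cdot,F)$ has a minimizer in $[q,q']$. Hence
$$H(F)\ge c(q,F)-K_1s\rho|F|.\tag{12}$$

*Step 2: a line of forecasts on which $q$ and $q'$ tie.* Along a subsequence, $\psi\to\psi_\infty$ and $G\to G_\infty\in\mathcal P$, with $\langle G_\infty,\psi_\infty\rangle=0$. Let $P$ be the right derivative of $C$. The difference $\psi(n)-\psi(0)$ is the average of $P(n-t)-P(-t)$ over $[q,q']$. It is therefore at least $\min\{P(n/2),-P(-n/2)\}>0$. It follows that $\psi_\infty(0)<0<\psi_\infty(n)$. By continuity, some strictly positive forecasts $f$ have $\langle G_f,\psi_\infty\rangle=0$.

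Label the utilities so that $X_1=\{0,\dots,n_1\}$ and $X_2=\{0,\dots,n_2\}$ with $n_1,n_2\ge1$. Define the bilinear form
$$B(y,z)=\langle y*z*f_3*\cdots*f_N,\psi\rangle,$$
and let $e_i=\delta_{n_i}-\delta_0$ for $i=1,2$. Since $\psi_\infty$ is nondecreasing and not constant, $B(e_1,f_2)$ and $B(f_1,e_2)$ have positive limits. Set
$$\dot y=\frac{e_1}{B(e_1,f_2)},\qquad y=f_1-B(f_1,f_2)\,\dot y,\qquad\dot z=\frac{e_2-B(\dot y,e_2)f_2}{B(y,e_2)} .$$
These vectors converge, with $y\to f_1$. They satisfy $B(y,f_2)=B(\dot y,\dot z)=0$ and $B(\dot y,f_2)=B(y,\dot z)=1$. Thus
$$B(y+\theta p\dot y,\ f_2+\theta r\dot z)=\theta(p+r).\tag{13}$$
Fix a small $\theta>0$. Far enough along the sequence, both arguments in (13) stay in fixed compact sets of strictly positive vectors for $|p|,|r|\le1$. The first argument is a distribution.

*Step 3: the contradiction.* Extend each $g_i$ to be homogeneous of degree one in the forecast of utility 2. This preserves the convexity properties of Lemma 1 and the identity $\sum_ig_i=H$. Evaluate $u=g_1$, $v=\sum_{i\ne1}g_i$ and $h=H$ at the arguments in (13). By Lemma 1 they are bounded by a fixed $M$. Lemma 2 gives a point $p$ with $\kappa(p)\le48M\eta^2$.

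Let $F$ and $F_\pm$ be the measures of total load at $(p,-p)$ and $(p\pm\eta,-p)$. Then $F_++F_-=2F$, and (13) gives
$$H(F_+)+H(F_-)\le c(q',F_+)+c(q,F_-)=2c(q,F)-s\theta\eta .$$
With (12), this yields $s(\theta\eta-K_2\rho)\le48M\eta^2$ for a constant $K_2>0$. Since $\rho\to0$, we can choose an admissible $\eta$ between $2K_2\rho/\theta$ and $4K_2\rho/\theta$. Then $s\le96M\eta/\theta=O(\rho)$, contradicting (11). ∎

### B.4 Proof of Corollary 1

We use the following standard estimate here and below.

**Lemma 3.** *Let $Q$ be convex. Let $c(\cdot,G)$ and $c(\cdot,G')$ be $\gamma$-strongly convex with minimizers $q$ and $q'$. If $\langle G-G',\,c(q',\cdot)-c(q,\cdot)\rangle\le Z\|q-q'\|$ with $Z\ge0$, then $R(G,G')\le Z^2/\gamma$.*

*Proof.* The left side of the hypothesis is $R(G,G')+R(G',G)$, which is at least $\gamma\|q-q'\|^2$. So $\|q-q'\|\le Z/\gamma$, and the left side is at most $Z^2/\gamma$. ∎

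If $a_1>0$, then $C(n-q)$ is strongly convex in $q\in[0,n]$. If $a_2>0$, the same holds for $C(-q)$. In either case $c(\cdot,G)$ is strongly convex, uniformly on compact subsets of $\mathcal P$. Lemma 3 with $Z=O(\|G-G'\|)$ gives (5).

If $a_1=a_2=0$, some integer $q$ is always optimal, so $H$ is a minimum of finitely many linear functions. It vanishes at point masses and is positive on $\mathcal P$. Hence it is not linear and has a kink in $\mathcal P$. Theorem 1 completes the proof. ∎

### B.5 Proof of Theorem 2

**Existence.** Utility $i$ bids a quantity $q_i$ and the operator buys $\sum_iq_i$. Put $\Delta_i=D_i-q_i$ and $\Delta=\sum_i\Delta_i$.

- For $C(\Delta)=a\Delta^2$, use $q_i=\mathbb ED_i$ and the linear price $t_i=a\Delta_i\Delta$.
- For $C(\Delta)=e^\Delta-1-\Delta$, use $q_i=\log\mathbb Ee^{D_i}$ and $t_i=e^{\Delta_1+\dots+\Delta_{i-1}}(e^{\Delta_i}-1)-\Delta_i$.

In both cases the charges sum to $C(\Delta)$, and the recommended bids give $\mathbb EC'(\Delta)=0$. A utility that follows the recommendation pays $a\operatorname{Var}D_i$, respectively $q_i-\mathbb ED_i$, in expectation, whatever the others bid. Both amounts vanish for a point mass.

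**Necessity.** Here $H(F)=\min_q\mathbb E_FC(D-q)$ is invariant under translations. Fix $f_3=\dots=f_N=\delta_0$, and let utilities 1 and 2 have forecasts $F$ and $F'$.

If $F'$ is a point mass, rent-freeness gives $g_1\le H(F)$. By convexity in $F'$, this holds for every $F'$. Similarly $g_2\le H(F')$. For $k\ge3$, the function $g_k$ is nonnegative, convex in each of $F$ and $F'$, and zero when both are point masses. So it vanishes.

The gain from pooling,
$$\Gamma(F,F')=H(F)+H(F')-H(F*F'),$$
is thus the sum of $H(F)-g_1$ and $H(F')-g_2$. Both terms are nonnegative. The first is concave in $F'$ and the second is concave in $F$.

If $\tilde F\ge\theta F$ with $0<\theta<1$, then $\tilde F$ is a mixture that gives weight $\theta$ to $F$. So $\theta$ times the first term at $(F,F)$ is at most its value at $(F,\tilde F)$. The same holds for the second term at $(\tilde F,F)$. As $\Gamma$ is symmetric,
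$$\Gamma\ge0,\qquad\theta\,\Gamma(F,F)\le2\,\Gamma(F,\tilde F).\tag{14}$$

Let $P$ be the right derivative of $C$, and put $b=-P(-\infty)$ and $b'=P(+\infty)$. Write $F_p=(1-p)\delta_0+p\delta_L$, and note that $F_{\tilde p}\ge(\tilde p/p)F_p$ for $\tilde p<p$. Up to reflection there are three cases.

*Case 1: $b,b'<\infty$.* As $L\to\infty$, we have $C(x)=b'x^++bx^-+o(L)$ uniformly on $|x|\le2L$. For the limiting cost and a nonnegative load, $q=0$ is optimal exactly when $\Pr(D>0)\le\zeta:=b/(b+b')$. Its cost $b'\mathbb ED$ is additive.

Choose $p<\zeta<1-(1-p)^2$, and choose $0<\tilde p<p$ with $p+\tilde p\le\zeta$. Then $\Gamma(F_p,F_{\tilde p})/L\to0$, while $\Gamma(F_p,F_p)/L$ has a positive limit. This contradicts (14).

*Case 2: $b<\infty=b'$.* For $x\ge0$ we have $P(x)\le C(x+1)$, so $P(x)e^{-\epsilon x}\to0$. This function is upper semicontinuous, so it attains its maximum $A$ over $x\ge0$ at some $x_0$. We let $\epsilon\to0$. Then $A\to\infty$, because $P$ is unbounded.

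Put $\ell=1/(10\epsilon)$, $L=x_0+\ell$ and $s=P(L)$. Then $A\le P(x_0)\le s\le e^{0.1}P(x_0)$. Hence
$$C(L-\ell)\le C(L)-0.9s\ell,\qquad C(2L)\le Ae^{2\epsilon L}/\epsilon\le13\ell s^2/A.\tag{15}$$
Let $p=0.8b/s$ and $\tilde p=0.1b/s$. Both tend to zero, and $p^2C(2L)=o(\ell)$.

Fix $K_0\ge0$ with $C(-q)\ge0.95bq-K_0$ for $q\ge0$. For $x\ge L$, convexity gives $C(x-q)\ge C(L)-sq$. Let $F$ be a distribution on $\{0,L,2L\}$ with $\mu=\Pr(D>0)\le0.9b/s$. Its optimal $q$ is nonnegative. Once $0.95(1-\mu)\ge0.9$, the two bounds give
$$H(F)\ge\mu C(L)-K_0.\tag{16}$$
Taking $q=0$ shows that $H(F_p)\le pC(L)$ and $H(F_{\tilde p})\le\tilde pC(L)$. With (16),
$$\Gamma(F_p,F_{\tilde p})\le p\tilde p\,C(L)+K_0=o(\ell).$$
Taking $q=\ell$ and using (15),
$$H(F_p*F_p)\le b\ell+2pC(L-\ell)+p^2C(2L)\le2pC(L)-0.44b\ell+o(\ell).$$
With (16), this gives $\Gamma(F_p,F_p)\ge0.44b\ell-o(\ell)$. That contradicts (14) with $\theta=1/8$.

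*Case 3: $b=b'=\infty$.* Fix $u\ne0$. All but countably many reals are subgradients of $C$ at exactly one point. Take such a real $t$, of sign opposite to $u$, and call its point $x$. Choose $\mu\in(0,1)$ with $(1-\mu)P(u)+\mu t=0$, and let $F=(1-\mu)\delta_u+\mu\delta_x$. The function
$$\begin{aligned}\phi(y)&=\mathbb E_F[C(D+y)-C(D)]\\&=(1-\mu)[C(u+y)-C(u)-P(u)y]+\mu[C(x+y)-C(x)-ty]\end{aligned}$$
is convex and is positive for $y\ne0$. Both brackets are nonnegative.

Apply $\Gamma\ge0$ to $F$ and $F'=(1-\eta)\delta_0+\eta\delta_y$. It gives
$$\min_z\,[(1-\eta)\phi(z)+\eta\phi(z+y)]\le H(F')\le\eta C(y).$$
As $\eta\to0$, the minimizer tends to $0$, so $\phi(y)\le C(y)$. Letting $|t|\to\infty$, so that $\mu\to0$, yields
$$C(u+y)-C(u)-P(u)y\le C(y).$$
Convexity gives $C(u+y)\ge C(y)+P(y)u$ and $C(u)\le P(u)u$. Therefore $P(y)u\le P(u)(u+y)$.

Put $k(x)=P(x)/x$. We have shown that $k(y)\le k(u)(1+u/y)$ if $uy>0$, and the reverse inequality if $uy<0$. Fix $y>0>y'$. Letting $u\downarrow0$ gives $k(y)\le k(y')$, and letting $u\uparrow0$ gives $k(y')\le k(y)$. So $k$ is constant and $C$ is quadratic. ∎

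### B.6 Proof of Theorem 3

Appendix B.3 proves that statement 1 implies statement 3, which implies statement 2. For the remaining implication, we construct a weather model in which two utilities can offset each other in every direction.

**Lemma 4.** *For every $G_0\in\mathcal P$ there are a weather model, a basis $\xi_1,\dots,\xi_\nu$ of the zero-sum vectors on $X$, and forecasts $f(p,r)$ for $p,r\in[-2,2]^\nu$, such that*
$$G_{f(p,r)}=G_0+\sum_l(p_l+r_l)\xi_l .$$
*The forecasts are affine in $(p,r)$. Each $p_l$ enters the forecast of a single utility $i_l$, and $r_l$ enters that of a single utility $j_l\ne i_l$.*

*Proof.* Take a location, its unit vector $e$, and two utilities $i\ne j$ that share it. Let $b_t=(1-t)\delta_0+t\delta_e$ with $0<t<1$. For $k\in\{i,j\}$, let $y_k$ be a strictly positive distribution on $\{x\in X_k:x+e\in X_k\}$. For other $k$, let $y_k$ be a strictly positive distribution on $X_k$.

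Consider two weather states, each of probability $\theta$. In the first, utilities $i$ and $j$ have forecasts $y_i*b_{t+\theta p}$ and $y_j*b_t$. In the second, they have $y_i*b_t$ and $y_j*b_{t+\theta r}$. The other utilities have $y_k$ in both states. For small $\theta$, these forecasts are strictly positive. The two states contribute to $G_f$ a fixed measure of mass $2\theta$, plus
$$\theta^2(p+r)\;y_1*\cdots*y_N*b_t*(\delta_e-\delta_0).\tag{17}$$

The convolutions in (17) span the zero-sum vectors. Indeed, let the $y_k$ tend to point masses and let $t$ tend to $0$ or $1$. The span is closed, so it contains $\delta_{x+e}-\delta_x$ and $\delta_{x+2e}-\delta_{x+e}$ whenever $x,x+2e\in X$. As the location varies, these cover all edges of the grid $X$.

Choose a basis among these convolutions and include two states for each basis vector. For small $\theta$, subtracting their fixed contributions from $G_0$ leaves $(1-2\nu\theta)G_1$ with $G_1\in\mathcal P$. The convolutions of strictly positive forecasts approximate every point mass on $X$. Their convex hull is therefore dense in the simplex, and so it contains the relative interior $\mathcal P$. Thus finitely many further states with fixed forecasts realize $G_1$. ∎

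Assume statement 2. Fix $G_0$ and take a robust market for the weather model of Lemma 4. By Lemma 1, some $M$ bounds $|H|$ and $\sum_i|g_i|$ on this compact family of forecasts.

Let $G=G_0+\sum_ls_l\xi_l$ with $s\in[-1,1]^\nu$. Start from the parameters $(s,0)$ and vary only $p_l$ and $r_l$. Apply Lemma 2 with $u=g_{i_l}$, $v=\sum_{k\ne i_l}g_k$, $h=H$ and $\varepsilon=0$. It gives
$$2H(G)-H(G+\eta\xi_l)-H(G-\eta\xi_l)\le48M\eta^2\tag{18}$$
when $1/\eta\ge4$ is an integer. The left side is nondecreasing in $\eta\ge0$, so it is at most $192M\eta^2$ for all $0\le\eta\le1/4$.

Let $q$ be optimal for $G$, and put $\Phi(z)=c(q,G+z)-H(G+z)$. This function is convex and nonnegative, and $\Phi(\eta\xi_l)+\Phi(-\eta\xi_l)$ equals the left side of (18). For $|z_l|\le1/(4\nu)$, it follows that
$$\Phi\Big(\sum_lz_l\xi_l\Big)\le\frac1\nu\sum_l\Phi(\nu z_l\xi_l)\le192M\nu\sum_lz_l^2 .$$
So (5) holds on a neighborhood of each $G_0\in\mathcal P$.

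A compact $\mathcal K$ is covered by finitely many such open neighborhoods. All sufficiently close pairs in $\mathcal K$ lie in one of them. The remaining pairs satisfy (5) because $c$ is bounded. ∎

### B.7 Proof of Corollary 2

Part (1) follows from Lemma 3 with $Z=O(\|G-G'\|)$ and Theorem 3.

For part (2), write the dispatch as one program with a recourse vector for each $x\in X$. Its feasible set is a finite union of polytopes that do not depend on $G$. Its objective is linear in the variables and linear in $G$. So $H$ is a minimum of finitely many linear functions, and it is smooth exactly when it is linear.

If one decision is optimal for all loads, then $H$ is linear. Conversely, let $H$ be linear and let $q$ be optimal for some $G\in\mathcal P$. Then $c(q,\cdot)-H$ is linear and nonnegative on the simplex and vanishes at an interior point. So it vanishes everywhere. Theorem 3 completes the proof. ∎

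### B.8 Proof of Theorem 4

The market is budget balanced and efficient. Let $\mathcal D_j$ be the fall in the expected score of utility $j$ caused by its misreport. In both cases it is positive unless $m_j=f_j$. For a truthful utility $i$, (6) gives
$$T_i(f_i,m_{-i};f)-g_i(f)\le\frac1N\Big(R(G_f,G_m)-\lambda\sum_j\mathcal D_j\Big).\tag{19}$$

In case 1, $\mathcal D_j=\sum_w\pi_w\mathrm{KL}(f_j^w\|m_j^w)$. Their sum is the relative entropy between the true and the reported law of $(W,D_1,\dots,D_N)$. Pinsker's inequality therefore gives $\|G_f-G_m\|_1^2\le2\sum_j\mathcal D_j$. Lemma 3 with $Z=\Lambda\|G_f-G_m\|_1$ yields $R\le(2\Lambda^2/\gamma)\sum_j\mathcal D_j$.

In case 2, $\mathcal D_j=\sum_w\pi_w\int\chi\,(f_j^w-m_j^w)^2$. The cost $C$ is $\gamma$-strongly convex, and its right derivative satisfies $|P(x+z)-P(z)|\le\Lambda(1+|x|)$. So $\psi=c(q',\cdot)-c(q,\cdot)$ satisfies
$$|\psi(x+z)-\psi(z)|\le\Lambda|q-q'|(1+|x|).$$
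Replace the forecasts by the reports one at a time, using $\int(f_j^w-m_j^w)=0$. This shows that Lemma 3 applies with
$$Z=\Lambda\sum_w\pi_w\sum_j\int(1+|x|)\,|f_j^w-m_j^w|\,dx .$$
Since $\int(1+|x|)^{-2}dx=2$, the Cauchy–Schwarz inequality gives $Z^2\le2N\Lambda^2\sum_j\mathcal D_j$.

In both cases, (19) is negative whenever some utility misreports. ∎

### B.9 Proof of Theorem 5

Let $\bar c=\max|c|$.

*Part 1.* Let $\mathcal Z\subset\mathbb R^X$ be the convex hull of the vectors $c(q,\cdot)$. It is compact, and each $z\in\mathcal Z$ is the expected cost vector of a finite lottery over $Q$.

Put $\tau=4N/M$. Consider the auxiliary dispatch problem on $\mathcal Z$ with cost $\tilde c(z,x)=z(x)+\tau\|z\|^2$. Apply Lemma 3 with $\gamma=2\tau$ and $Z=\|G_f-G_m\|$. By (7), the auxiliary regret is at most $\frac N{2\tau}\sum_w\pi_ws^w$. By (9) and (19), the market (6) with $S_i=\beta_i$ and $\lambda=N/\tau$ is robust for $\tilde c$.

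Implement this market by drawing $q$ from the lottery for the chosen $z$ and charging
$$t_i=\frac{c(q,D)+\tau\|z\|^2}N-\frac N\tau\Big(\beta_i-\frac1N\sum_j\beta_j\Big).$$
The expected charges are those of the auxiliary market. So fault immunity and the Nash property carry over. The market is revenue adequate, and its loss is at most $\tau|X|\bar c^2=4N|X|\bar c^2/M$. For large $M$, we have $|t_i|\le\bar c+|X|\bar c^2+M/2\le M$.

*Part 2.* Apply Lemma 4 at a point $G_0$ where $H$ is not differentiable. A finite concave function is differentiable wherever it has two-sided derivatives along a basis [13, Thm. 25.2]. So there are $l$ and $\kappa_0>0$ such that the left side of (18) at $G_0$ is at least $\kappa_0\eta$ for all $0<\eta\le1/4$.

Let $\varepsilon$ be the loss. Revenue adequacy gives $0\le\sum_ig_i-H\le\varepsilon$. Apply Lemma 2 as in (18), with the bound $M'=NM+\bar c$. The convexity it requires follows from fault immunity alone. We obtain
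$$\kappa_0\eta\le48M'\eta^2+3\varepsilon .$$
Taking $1/\eta=\max\{4,\lceil96M'/\kappa_0\rceil\}$ gives $\varepsilon\ge\kappa_0\eta/6\ge K'/M$, where $K'>0$ does not depend on the market or on $M$. ∎
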